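# Asynchronous Decentralized Stochastic Optimization in Which Each Constraint Pays Only for Its Own Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that minimize a sum of expected convex losses under nonlinear proximity constraints, using delayed information. Bedi, Koppel and Rajawat proved cumulative suboptimality $O(\sqrt T)$ and cumulative constraint violation $O(T^{3/4})$ for this problem, with constants that grow with the largest delay in the network. We give a decentralized saddle point method in which delays are both local and additive. Fix the decision set, and consider a constraint that is sampled every $s$ slots and has delay $\tau$. Its cumulative violation is $\tilde O(\sqrt{sT}+\tau)$, however slow the rest of the network is. This requires neither smoothness nor a constraint qualification. The suboptimality is at most a sum of local terms $O(\sqrt{sT}+\tau\log 2\tau)$, and so is the total violation when Lagrange multipliers exist. All bounds follow from guarantees on every iterate. Lower bounds show that the dependence on the whole profile of delays and sampling rates is optimal up to logarithms on graphs of bounded degree, and that the per-iterate rate is optimal up to a constant on long paths.

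## I. Introduction

In wireless and sensor networks, neighboring agents often observe related but different data. It is then natural to ask that their decisions be close rather than equal. Koppel, Sadler and Ribeiro [2] expressed this through convex proximity constraints and applied a stochastic saddle point method. The devices in such networks also differ in speed, so one would like a slow device to have little effect on the others.

Bedi, Koppel and Rajawat [1] extended the saddle point method to delayed gradients. Their Theorem 1 bounds the cumulative suboptimality by $O(\sqrt T)$ and the cumulative violation, measured at delayed iterates, by $O(T^{3/4})$. Both rates are multiplied by factors that grow with the largest delay $\tau$ in the network. The exponent $3/4$ also appears in later decentralized work [3].

More is known for a single decision maker. Without delays, $O(\sqrt T)$ violation is attainable under Slater's condition [4]. Yu, Lee and Lee [5] obtain $O(\sqrt T\log T)$ without that condition, building on the exponential potential of [6]. With delays, the online methods of [7], [8] have regret of order $\sqrt{\tau T}$. For unconstrained stochastic problems, delay or communication time can be moved into a lower-order term by smoothness [9] or by randomized smoothing [10], [11].

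Two recent works are closest to ours. Abronin, Gasnikov and Dvinskikh [12], following [13], solve nonsmooth problems with expectation constraints in $O(d^{1/4}/\varepsilon)$ rounds of parallel queries. Allowing $\tau$ slots per round gives an additive dependence on the largest delay. Their method is centralized and synchronous, $d$ is the dimension of the whole problem, and a bound on the multipliers is required. Zhang and Jaillet [14] update dual blocks at different rates and obtain bounds in terms of the average update period. They treat deterministic problems with linear coupling and bound a global duality gap. Neither result protects an individual constraint from delays elsewhere.

In this paper we provide that protection. Give each of the $N$ losses and $M$ constraints, indexed by $e$, its own sampling period $s_e$ and delay $\tau_e$, and put

$$
B_e(T)=\min\Big\{T,\ \sqrt{s_eT}+\min\big\{\sqrt{\tau_eT},\ \kappa\tau_e\log(2\tau_e)\big\}\Big\}. \tag{1}
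$$

Here $\kappa$ depends only on the decision set of one agent, and is $O(p^{1/4})$ for a ball in $\mathbb R^p$. We prove the following cumulative bounds in expectation.

- Each constraint $e$ has violation $O\big(B_e(T)\log((N+M)T)\big)$. No other delay appears, and no constraint qualification is used.
- The suboptimality is $O\big(\sum_eB_e(T)\big)$.
- If a multiplier $\lambda^*$ exists, as assumed in [1], the total violation is $O\big(\log(2+\|\lambda^*\|_\infty)\sum_eB_e(T)\big)$.

Thus $T^{3/4}$ becomes $\sqrt T$, the coefficient of $\sqrt T$ involves sampling periods but no delays, and the largest delay is replaced by local ones. To our knowledge, no earlier method for this problem has any of these three local bounds.

Several ingredients are borrowed. We use accelerated averaging [15] with randomized smoothing [10]. We mix proximal terms from different time scales, as in [14]. Our multipliers are exponential, with a downward shift, as in [5], [6], and they are updated optimistically [16]. Scaling a primal regularizer by the multiplier is inspired by Sherman's area-convex regularizer [17], and summing one inequality per component is the passivity viewpoint of [18]. The new step is Lemma 3, which gives such an inequality for a nonlinear, noisy and delayed constraint, with no projection of its multiplier and no condition on the speed of other components.

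Section II states the problem and the timing model, and Section III gives the method. Section IV contains the convergence results, Section V the lower bounds, and Section VI the conclusion. Proofs are in the appendices.

## II. Multi-Agent Optimization with Local Delays

Let $(V,\mathcal E)$ be a graph with $N$ agents and $M$ edges. Agent $i$ chooses $x^i$ in a compact convex set $\mathcal X\subset\mathbb R^p$ with more than one point, and has a data stream $\theta^i_t$. After translating $\mathcal X$ and passing to its affine hull, we have $\mathbb B(0,R_0)\subseteq\mathcal X\subseteq\mathbb B(0,R)$ for some $R\ge R_0>0$. The problem of [1] is

$$
\begin{aligned}
\min_{x\in\mathcal X^N}\ &F(x):=\sum_{i\in V}\mathbb E f^i(x^i,\theta^i)\\
\text{s.t. }\ &H^{e}(x):=\mathbb E\,h^{ij}(x^i,x^j,\theta^i,\theta^j)-\gamma_{ij}\le0,\qquad e=(i,j)\in\mathcal E .
\end{aligned}\tag{2}
$$

We call each element of $\mathcal A=V\cup\mathcal E$ a *term*. For a node term $e=i$, let $x^e=x^i$, $\mathcal X^e=\mathcal X$ and $\varphi^e=f^i$. For an edge term $e=(i,j)$, let $x^e=(x^i,x^j)$, $\mathcal X^e=\mathcal X^2$ and $\varphi^e=h^{ij}-\gamma_{ij}$. In both cases $\Phi^e=\mathbb E\varphi^e$, and agent $i$ is the *host* of $e$. An *evaluation* of $e$ returns the value and a subgradient of $\varphi^e(\cdot,\theta)$ at one point of $\mathcal X^e$.

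Time is divided into slots. Each term has positive integers $s_e$ and $\tau_e$ with the following meaning.

- **(T1)** In any window of $s_e$ consecutive slots, the host can request one evaluation at a point chosen before the window. It uses samples taken at deterministic slots inside the window. The answer reaches the host at most $\tau_e$ slots after the window ends.
- **(T2)** A message across edge $e$ takes at most $\tau_e$ slots.

Within these bounds, arrival times are arbitrary.

**Remark 1.** In [1], the information from agent $i$ used at time $t$ has a nondecreasing index $[t]_i\in[t-\tau,t]$. This covers two different effects. A pure lag, $[t]_i=t-\tau$, loses no samples and corresponds to $s_e=1$, $\tau_e=\tau$. An agent may also skip samples, and any data-independent schedule is covered by $s_e=\tau+1$, $\tau_e=\tau$. We separate the two parameters because their costs differ.

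## III. Multi-Rate Saddle Point Method

Let $G$ be the moment bound in Assumption 2 below. Divide decisions by $3R$ and function values by $G$. In these units each $\mathcal X^e$ lies in $\mathbb B(0,1/2)$ and each $\Phi^e$ is $1$-Lipschitz. Set

$$\kappa=\big(3\sqrt{2p}\,R/R_0\big)^{1/2}.$$

Each term runs on its own blocks of slots. Fix a term $e$ and omit it from the notation. Define

$$
\begin{gathered}
m=\lceil\tau/s\rceil,\qquad b=3\tau+ms,\qquad a_k=2k-1,\qquad \alpha_k=\min\{k^{-1/2},\kappa/k\},\\
n_k=k\alpha_k+\sqrt{k/m},\qquad w_k=kn_k,\qquad \eta_k=10^8w_k .
\end{gathered}
$$

Block $k$ consists of slots $(k-1)b+1,\dots,kb$. In slot $t$, agent $i$ computes a proposal $v^i_t\in\mathcal X$. The decisions $x_t$ and the block averages $z_k$ of term $e$ are

$$
x_t=\frac1{t^2}\sum_{l\le t}(2l-1)v_l,\qquad z_k=\frac1{b^2a_k}\sum_{l\in\text{block }k}(2l-1)v^e_l. \tag{3}
$$

Hence $\bar x_k:=x^e_{kb}=k^{-2}\sum_{j\le k}a_jz_j$.

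The linear model used in block $k\ge3$ is prepared during block $k-1$. The host predicts $\bar x_k$ by

$$
y_k=z_{k-2}+\frac{(k-2)^2}{k^2}(\bar x_{k-2}-z_{k-2}).
$$

It draws $U_1,\dots,U_m$ independently and uniformly from the ball of radius $R_0/(3R)$ about the origin, which lies in $\mathcal X^e$. In $m$ disjoint windows it requests evaluations at $q_l=(1-\alpha_k)y_k+\alpha_kU_l$. With $\Pi_k$ the projection onto the centered ball of radius $2n_k$, it forms

$$
\begin{gathered}
\hat h_k=\Pi_k\Big[\frac1m\sum_l\varphi(q_l,\theta_l)\Big],\qquad
g_k=\Pi_k\Big[\frac{1-\alpha_k}m\sum_l\nabla\varphi(q_l,\theta_l)\Big],\\
\hat\ell_k(z)=\hat h_k+\langle g_k,z-y_k\rangle .
\end{gathered}\tag{4}
$$

Set $g_1=g_2=0$. The dual update uses two corrections,

$$
\xi_k=a_k\langle g_k,z_k-z_{k-2}\rangle,\qquad
\rho_k=250\,w_{k-1}\langle 3z_{k-1}+z_k,\ z_{k-1}-z_k\rangle,
$$

with $\xi_1=\xi_2=\rho_1=0$. The first is the error from using the outdated point $z_{k-2}$. The second accounts for the dependence of the primal regularizer on the multiplier. For an edge, let $Q_1=Q_2=0$, $\lambda_1=\lambda_2=1$, and for $k\ge3$,

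$$
r_k=a_k\hat\ell_k(z_{k-2})+\xi_{k-2}+\rho_{k-2}-16n_k,\qquad
Q_k=Q_{k-1}+r_k,\qquad \lambda_k=\exp(Q_k/\eta_k). \tag{5}
$$

For a node term, $\lambda_k=1$ for all $k$, and $\hat h_k$ is not needed.

Finally, let $\beta_k=10^3\lambda_kw_k$, $\beta_0=0$ and $z_0=0$. During block $k$, the term acts on its agents through the affine map

$$P_k(z)=\lambda_ka_kg_k+\beta_kz-\beta_{k-1}z_{k-1}.$$

Agent $i$ balances the maps $P_k/a_k$ of the terms containing it:

$$
v^i_t=\mathcal P_{\mathcal X}\left[\frac{\sum_{e\ni i}\big(\beta^e_{k-1}z^{e,i}_{k-1}/a_k-\lambda^e_kg^{e,i}_k\big)}{\sum_{e\ni i}\beta^e_k/a_k}\right]. \tag{6}
$$

In each summand $k=\lceil t/b_e\rceil$, and the superscript $i$ selects the coordinates of agent $i$.

> **Algorithm 1: Multi-Rate Stochastic Saddle Point**
>
> In every slot, each agent computes $v^i_t$ by (6) and $x^i_t$ by (3).
>
> In parallel, for each term $e$ and each $k\ge3$, during block $k-1$ of $e$:
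> 1. The agents of $e$ send their parts of $z_{k-2}$ and $\bar x_{k-2}$ to the host ($\tau_e$ slots).
> 2. The host requests $m$ evaluations and collects the answers ($ms_e+\tau_e$ slots).
> 3. The host computes (4) and (5) and sends out $(g_k,\lambda_k)$ ($\tau_e$ slots).
> 4. The agents store this pair until block $k$ begins.

The steps fit in one block, and no term waits for another. As in [1], there is a common slot counter and at most one evaluation per term and slot. Unlike in [1], evaluations are made at auxiliary points of $\mathcal X^e$, and multipliers may also be delayed. Besides $G$ and $\mathcal X$, an agent needs only the parameters $(s_e,\tau_e)$ of its own terms.

## IV. Convergence in Expectation

We use the following conditions.

**Assumption 1** (*Convexity and feasibility*). The samples $\theta^i_t$ are independent over $i$ and $t$, and identically distributed over $t$. Each $\varphi^e(\cdot,\theta)$ is convex with finite mean. Problem (2) has a solution $x^*$.

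**Assumption 2** (*Second moments*). In the original units, at every point of $\mathcal X^e$, we have $\mathbb E\|\nabla\varphi^e\|^2\le(G/3R)^2$ for all terms and $\mathbb E(\varphi^e)^2\le G^2$ for all edges.

**Assumption 3** (*Local timing*). Conditions (T1) and (T2) hold.

**Assumption 4** (*Multipliers; used only where stated*). Some $\lambda^*\in\mathbb R^M_+$ satisfies $F(x)+\sum_e\lambda_e^*H^e(x)\ge F(x^*)$ on $\mathcal X^N$.

Assumption 2 collects the moment conditions of [1] into one constant. Assumption 4 follows from the existence of a primal-dual optimal pair, which [1] assumes throughout. Below, $C$ and $c$ denote positive absolute constants whose values may change between occurrences. The local rates are

$$
\varepsilon_e(t)=\min\Big\{1,\ \sqrt{\frac{s_e}t}+\min\Big\{\sqrt{\frac{\tau_e}t},\ \frac{\kappa\tau_e}t\Big\}\Big\},\qquad
\bar\varepsilon(t)=\sum_{e\in\mathcal A}\varepsilon_e(t).
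$$

The three lemmas hold under Assumptions 1–3 and use the units of Section III. For a fixed term, write $u=(x^*)^e$. We subtract a constant from each loss so that $\Phi(u)=0$ for node terms. Then $\Phi(u)\le0$ and $\Phi\le1$ on $\mathcal X^e$ for every term.

Let $\Phi_k(z)=\mathbb E\,\Phi((1-\alpha_k)z+\alpha_kU)$. For node terms, define $\hat h_k=\Phi_k(y_k)$ in the analysis. The first lemma says that the linear models bound the true function at the current decision.

**Lemma 1.** *For every term and $K\ge3$, the sum $W_K=\sum_{k=3}^Ka_k\hat\ell_k(z_k)+\sum_{k=2}^K\rho_k$ satisfies*

$$\mathbb E\big[K^2\Phi(\bar x_K)-W_K\big]_+\le Cw_K.$$

*Proof.* See Appendix A.

The next lemma describes the multipliers. Write $J_k=w_k(\lambda_k-\lambda_{k-1})^2/\lambda_k$ for $k\ge2$.

**Lemma 2.** *For every edge, $\lambda_k\le1.1\lambda_j$ whenever $|k-j|\le3$. Moreover, for $K\ge3$,*

$$\sum_{k=3}^K\lambda_kr_k\ \ge\ \eta_K(\lambda_K-1)+10^7\sum_{k=3}^KJ_k.$$

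*Proof.* See Appendix B.

To connect the terms, define

$$
S^e_t=\sum_{l\le t}\frac{2l-1}{a_k}\big\langle P^e_k(v^e_l),\,v^e_l-u\big\rangle,\qquad k=\lceil l/b_e\rceil .
$$

The optimality condition for the projection (6), tested at $(x^*)^i$ and summed over agents and slots, gives

$$\sum_{e\in\mathcal A}S^e_t\le0. \tag{7}$$

Each $S^e_t$ controls the error of its own term, up to a remainder that involves only that term's timing.

**Lemma 3.** *Let $t\ge1$. Every node term satisfies*

$$t^2\,\mathbb E\big[\Phi^i(x^i_t)-\Phi^i(u)\big]\le\mathbb ES^i_t+Ct^2\varepsilon_i(t).$$

*Every edge satisfies, for all $\Lambda\ge0$,*

$$\Lambda t^2\,\mathbb E[H^e(x_t)]_+\le\mathbb ES^e_t+C\big(1+\Lambda\log(2+\Lambda)\big)t^2\varepsilon_e(t).$$

*Proof.* See Appendix C.

The remainder is almost linear in $\Lambda$. We can therefore give one edge a weight large enough to dominate the whole network and lose only a logarithm. This yields the main result, stated in the original units.

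**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies, for every $t\ge1$,*

$$\mathbb E\big[F(x_t)-F(x^*)\big]\le CG\,\bar\varepsilon(t), \tag{8}$$

$$\mathbb E[H^e(x_t)]_+\le CG\,\varepsilon_e(t)\log\big((N+M)t\big)\qquad\text{for each }e\in\mathcal E. \tag{9}$$

*If Assumption 4 also holds, then*

$$\sum_{e\in\mathcal E}\mathbb E[H^e(x_t)]_+\le CG\log\big(2+\|\lambda^*\|_\infty\big)\,\bar\varepsilon(t). \tag{10}$$

*Proof.* See Appendix D.

For comparison with [1], consider two measures of cumulative violation on $e=(i,j)$:

$$
\mathrm{Vio}_e(T)=\sum_{t=1}^T\mathbb E[H^e(x_t)]_+,\qquad
\widetilde{\mathrm{Vio}}_e(T)=\mathbb E\Big[\sum_{t=1}^T\varphi^e\big(x^i_{[t]_i},x^j_{[t]_j},\theta^i_{[t]_i},\theta^j_{[t]_j}\big)\Big]_+ .
$$

The first allows no cancellation between slots. The second is the measure used in [1]. For it, the indices $[t]_i$ are deterministic, nondecreasing and consistent with the timing parameters: for every term $e\ni i$, we have $0\le t-[t]_i\le\tau_e$, and no index is used more than $s_e$ times. Nonpositive indices refer to further independent samples and to the decision $0$.

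**Corollary 1.** *Under Assumptions 1–3, for every $T\ge1$ and every edge $e$,*

$$
\sum_{t=1}^T\mathbb E\big[F(x_t)-F(x^*)\big]\le CG\sum_{e'\in\mathcal A}B_{e'}(T),\qquad
\mathrm{Vio}_e(T)\le CG\,B_e(T)\log\big((N+M)T\big).
$$

*If Assumption 4 also holds, then*

$$\sum_{e\in\mathcal E}\mathrm{Vio}_e(T)\le CG\log\big(2+\|\lambda^*\|_\infty\big)\sum_{e\in\mathcal A}B_e(T).$$

*Both violation bounds also hold for $\widetilde{\mathrm{Vio}}_e$.*

*Proof.* See Appendix D.

For a pure lag $\tau$, we have $B_e(T)\le\sqrt T+\kappa\tau\log(2\tau)$, so the cost of delay in (1) does not grow with $T$. For any schedule in Remark 1, $B_e(T)=O(\sqrt{\tau T})$, with no dependence on dimension.

To see the effect of locality, suppose that the terms of one agent of bounded degree have $s_e=\tau_e=\tau$, and that all other timing parameters are $O(1)$. Then

$$\sum_eB_e(T)=O\big((N+M)\sqrt T+\sqrt{\tau T}\big).$$

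Running every term at the slowest pace would give $(N+M)\sqrt{\tau T}$ instead. Each constraint that does not involve the slow agent has violation $\tilde O(\sqrt T)$, even if $\tau>T$.

## V. Limits Imposed by Sampling and Delay

Consider any randomized algorithm whose agents know the graph and the timing parameters, learn about the instance only through evaluations, and communicate along edges. We use a timing allowed by (T1) and (T2): term $e$ can be evaluated once at each multiple of $s_e$, and every answer and message takes the full $\tau_e$ slots. The decision $x_t^i$ uses what agent $i$ has received before slot $t$. Put

$$
L_t=\mathbb E\big[F(x_t)-F(x^*)\big]+\sum_{e\in\mathcal E}\mathbb E[H^e(x_t)]_+,\qquad
\underline B_e(T)=\min\{T,\sqrt{s_eT}+\tau_e\}.
$$

**Theorem 2.** *Let $\mathcal X=[-1,1]$. Fix a graph, timing parameters, an algorithm and a horizon $T$. Each of the following holds on some instance that satisfies Assumptions 1–4 with $G=5$ and $\lambda^*=0$.*

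1. *For any prescribed edge $e$, $\mathrm{Vio}_e(T)\ge c\,\underline B_e(T)$.*
2. *If each agent belongs to at most $\Delta$ terms, then $\sum_{t\le T}L_t\ge(c/\Delta)\sum_{e\in\mathcal A}\underline B_e(T)$.*
3. *Suppose the graph is a path with one constraint per link, $\sum_{e\in\mathcal E}\tau_e\ge T$, and each node delay is at most the delay of some incident edge. Then $L_T\ge c\,\bar\varepsilon(T)$.*

*Proof.* See Appendix E.

Parts 1 and 2 match Corollary 1 up to logarithmic factors, in the second case for bounded $\Delta$. Part 3 matches the sum of (8) and (10) up to a constant.

## VI. Conclusion

We showed that each proximity constraint can be met at a rate set by its own sampling period and delay, while the error in the objective is a sum of local rates. This strengthens the main theorem of [1] in the violation exponent, the dependence on delays and the assumptions needed.

We have not determined whether the logarithmic factors or the dependence on $\kappa$ are necessary. The numerical constants in Algorithm 1 were chosen to simplify the proofs, and we make no claim about its practical performance.

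## Appendix 0: Elementary Estimates

Fix a term. The sequence $n_k$ is nondecreasing and at least $1$, and $n_k/k$ is nonincreasing. From these facts and the definitions,

$$
k\le w_k,\qquad 1\le\frac{w_k}{w_j}\le\frac{k^2}{j^2}\ \ (j\le k),\qquad
\sum_{k\le K}n_k\le w_K,\qquad \frac1m\le\frac{n_k^2}k,\qquad a_k\alpha_k\le2n_k. \tag{11}
$$

**Displacements.** Let $d_1=0$. For $k\ge2$, let $d_k=\|z_k-z_{k-1}\|\le1$ and $\delta_k=d_k+d_{k-1}$. By (11),

$$
\sum_{k=2}^Kw_k\delta_k^2\le2\sum_{k=2}^K(w_k+w_{k+1})d_k^2\le26\sum_{k=2}^Kw_{k-1}d_k^2. \tag{12}
$$

Since $\|z_k\|\le1/2$ and $\|g_k\|\le2n_k$,

$$|\xi_k|\le4w_k,\qquad|\rho_k|\le500w_kd_k. \tag{13}$$

**Smoothing.** We use the following result of [10]. If $\Psi$ is convex and $1$-Lipschitz on $\mathbb R^d$, and $U$ is uniform on a centered ball of radius $r$, then $z\mapsto\mathbb E\Psi(z+U)$ is differentiable. Its gradient is $\mathbb E\nabla\Psi(z+U)$ and is $(\sqrt d/r)$-Lipschitz.

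Apply this to a convex $1$-Lipschitz extension of $\Phi$, with $d\le2p$ and $r=\alpha_kR_0/(3R)$. It follows that $\Phi_k$ is convex, $\|\nabla\Phi_k\|\le1$, and $\nabla\Phi_k$ is $(\kappa^2/\alpha_k)$-Lipschitz. Since $\mathcal X^e$ has diameter at most $1$, on this set

$$|\Phi_k-\Phi|\le\alpha_k,\qquad|\Phi_k-\Phi_{k-1}|\le\alpha_{k-1}-\alpha_k. \tag{14}$$

**Noise.** For $k\ge3$, define

$$
\begin{gathered}
\ell_k(z)=\Phi_k(y_k)+\langle\nabla\Phi_k(y_k),z-y_k\rangle,\qquad \nu_k=\hat\ell_k-\ell_k,\\
\sigma_k=|\hat h_k-\Phi_k(y_k)|+\|g_k-\nabla\Phi_k(y_k)\|,\qquad Y_k=k^2\sigma_k^2/w_k.
\end{gathered}
$$

Set $\sigma_2=Y_2=0$. The function $\nu_k$ is $\sigma_k$-Lipschitz and is bounded in absolute value by $\sigma_k$ on $\mathcal X^e$.

Let $\mathcal F_k$ be generated by all samples and smoothing vectors drawn in the network through slot $kb$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-2}]$. Actual arrival times do not affect the iterates, because Algorithm 1 follows a fixed timetable. Thus $y_k$, $z_{k-2}$ and $\lambda_{k-1}$ are $\mathcal F_{k-2}$-measurable, and $\nu_k$ is $\mathcal F_{k-1}$-measurable. We claim that for any $\mathcal F_{k-2}$-measurable $z\in\mathcal X^e$,

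$$\mathbb E_k\sigma_k^2\le4n_k^2/k,\qquad\mathbb E_kY_k\le4n_k,\qquad|a_k\mathbb E_k\nu_k(z)|\le n_k. \tag{15}$$

Given $\mathcal F_{k-2}$, the $m$ evaluations are i.i.d. This is true even when other terms use the same samples. Each $q_l$ is almost surely an interior point of $\mathcal X^e$ at which $\Phi$ is differentiable.

Let $Z$ be either average in (4) before projection. Its conditional mean $\mu$ is $\Phi_k(y_k)$ or $\nabla\Phi_k(y_k)$. We have $\|\mu\|\le1\le n_k$ and $\mathbb E_k\|Z-\mu\|^2\le1/m$. For node terms only the gradient needs to be considered. Since $\Pi_k\mu=\mu$, we get $\|\Pi_kZ-\mu\|\le\|Z-\mu\|$, and so $\mathbb E_k\sigma_k^2\le4/m$. Also,

$$\|\Pi_kZ-Z\|\le\big[\|Z-\mu\|-n_k\big]_+\le\frac{\|Z-\mu\|^2}{4n_k}.$$

Each estimate therefore has bias at most $1/(4mn_k)$. Now (15) follows from (11).

## Appendix A: Proof of Lemma 1

For $k\ge3$,

$$k^2(\bar x_k-y_k)=a_{k-1}(z_{k-1}-z_{k-2})+a_k(z_k-z_{k-2}),$$

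so $\|\bar x_k-y_k\|\le4\delta_k/k$. Smoothness and Lipschitz continuity give

$$
k^2\big(\Phi_k(\bar x_k)-\ell_k(\bar x_k)\big)\le\min\{8\kappa^2\delta_k^2/\alpha_k,\ 8k\delta_k\}\le8w_k\delta_k^2+2n_k. \tag{16}
$$

For the last step there are two cases. If $k\ge\kappa^2$, then $\kappa^2/\alpha_k=k^2\alpha_k\le w_k$. Otherwise $n_k^2\ge k$, and $8k\delta_k\le8w_k\delta_k^2+2k^2/w_k\le8w_k\delta_k^2+2n_k$.

Since $\ell_k$ is affine and lies below $\Phi_k$, (14) gives

$$k^2\ell_k(\bar x_k)\le(k-1)^2\big(\Phi_{k-1}(\bar x_{k-1})+\alpha_{k-1}-\alpha_k\big)+a_k\ell_k(z_k).$$

Put $\Gamma_k=k^2(\Phi_k(\bar x_k)+\alpha_k)$. Then $\Gamma_k\ge k^2\Phi(\bar x_k)$ and $\Gamma_2\le8$. The last display, (16) and $a_k\alpha_k\le2n_k$ imply

$$\Gamma_k\le\Gamma_{k-1}+a_k\ell_k(z_k)+8w_k\delta_k^2+4n_k. \tag{17}$$

Because $2k\sigma_k\delta_k\le w_k\delta_k^2+Y_k$,

$$a_k\ell_k(z_k)\le a_k\hat\ell_k(z_k)-a_k\nu_k(z_{k-2})+w_k\delta_k^2+Y_k. \tag{18}$$

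Next, expanding the inner product gives

$$\rho_k=250w_{k-1}d_k^2+500w_{k-1}\big(\|z_{k-1}\|^2-\|z_k\|^2\big).$$

Sum by parts, using that $w_k$ is nondecreasing and $\|z_K\|^2\le1/4$. With (12), this yields

$$\sum_{k=2}^K\rho_k\ge9\sum_{k=2}^Kw_k\delta_k^2-125w_K. \tag{19}$$

Combining (17)–(19),

$$K^2\Phi(\bar x_K)-W_K\le8+129w_K+\sum_{k=3}^KY_k+\Big|\sum_{k=3}^Ka_k\nu_k(z_{k-2})\Big|.$$

By (15), the first sum has mean at most $4w_K$. Split the second into conditional means and martingale differences. Its expected absolute value is at most

$$\sum_{k\le K}n_k+\Big(\sum_{k\le K}16kn_k^2\Big)^{1/2}\le5w_K.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

For an edge, $|\hat\ell_k|\le4n_k$ on $\mathcal X^e$. With (13), this gives $|r_k|\le528w_k=c_0\eta_k$, where $c_0=528\cdot10^{-8}$. Hence $|Q_{k-1}|\le c_0k\eta_{k-1}$, and by (11),

$$|\log\lambda_k-\log\lambda_{k-1}|\le c_0+c_0k\Big(1-\frac{\eta_{k-1}}{\eta_k}\Big)\le3c_0.$$

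This proves the first claim. It also shows that each $\lambda_k$ is a bounded random variable.

Let $\psi(\lambda)=\lambda\log\lambda-\lambda+1\ge0$. Since $Q_k=\eta_k\log\lambda_k$ and $\eta_k\ge\eta_{k-1}$,

$$
\begin{aligned}
\eta_k(\lambda_k-1)&=\lambda_kQ_k-\eta_k\psi(\lambda_k)\\
&\le\lambda_kr_k+\lambda_kQ_{k-1}-\eta_{k-1}\psi(\lambda_k)\\
&=\lambda_kr_k+\eta_{k-1}(\lambda_{k-1}-1)-\eta_{k-1}\Big(\lambda_k\log\frac{\lambda_k}{\lambda_{k-1}}-\lambda_k+\lambda_{k-1}\Big).
\end{aligned}
$$

As $\psi''(\lambda)=1/\lambda$, the last bracket is at least $(\lambda_k-\lambda_{k-1})^2/(2.2\lambda_k)$. Since $\eta_{k-1}\ge\eta_k/4$, the subtracted term is at least $10^7J_k$. Sum over $k=3,\dots,K$ and use $\lambda_2=1$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Let $K=\lfloor t/b\rfloor$, and note that $b\le4ms$ and $b\le5\max\{s,\tau\}$. The first claim of Lemma 2 holds trivially for node terms. For every term it gives

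$$\|P_k(z)\|\le1100\lambda_kw_k\qquad(z\in\mathcal X^e). \tag{20}$$

If $K\le2$, only blocks $k\le3$ occur, so (20) gives $S_t\ge-Ct^2$. Also $\varepsilon_e(t)\ge1/15$ and $\Phi\le1$, so both claims follow. Assume from now on that $K\ge3$.

**Step 1: From slots to blocks.** The map $z\mapsto\langle P_k(z),z-u\rangle$ is convex, and the weights $(2l-1)/a_k$ sum to $b^2$ on block $k$. Apply Jensen's inequality on complete blocks. On the incomplete block, use (20) and $\lambda_{K+1}w_{K+1}\le2\lambda_Kw_K$. Then

$$S_t/b^2\ge\sum_{k=1}^K\langle P_k(z_k),z_k-u\rangle-2200\lambda_Kw_K.$$

For any sequence of multipliers,

$$
\sum_{k=1}^K\langle\beta_kz_k-\beta_{k-1}z_{k-1},z_k-u\rangle
=\sum_{k=2}^K\beta_{k-1}\langle z_{k-1},z_{k-1}-z_k\rangle+\beta_K\langle z_K,z_K-u\rangle .
$$

The last term is at least $-500\lambda_Kw_K$. The $k$th summand on the right equals $\lambda_{k-1}\rho_k+250\lambda_{k-1}w_{k-1}d_k^2$. The argument for (12), together with Lemma 2, gives

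$$\sum_{k=2}^K\lambda_kw_k\delta_k^2\le29\sum_{k=2}^K\lambda_{k-1}w_{k-1}d_k^2.$$

Therefore

$$
\frac{S_t}{b^2}\ge\Sigma_K-\sum_{k=3}^K\lambda_ka_k\hat\ell_k(u)+\sum_{k=2}^K\lambda_kw_k\delta_k^2-2700\lambda_Kw_K, \tag{21}
$$

where $\Sigma_K=\sum_{k=3}^K\lambda_ka_k\hat\ell_k(z_k)+\sum_{k=2}^K\lambda_{k-1}\rho_k$.

**Step 2: The comparator.** The multiplier $\lambda_k$ depends on the noise in $\hat\ell_k$, so we compare it with $\lambda_{k-1}$. By Lemma 2 and (15),

$$\mathbb E[\lambda_kY_k]\le4.4\,n_k\mathbb E\lambda_{k-1}\le5n_k\mathbb E\lambda_k. \tag{22}$$

Since $\Phi(u)\le0$, we have $a_k\ell_k(u)\le a_k\alpha_k\le2n_k$. Moreover,

$$
\lambda_ka_k\nu_k(u)\le\lambda_{k-1}a_k\nu_k(u)+2k\sigma_k|\lambda_k-\lambda_{k-1}|
\le\lambda_{k-1}a_k\nu_k(u)+J_k+\lambda_kY_k.
$$

Taking expectations and using (15) and (22),

$$\mathbb E[\lambda_ka_k\hat\ell_k(u)]\le9n_k\mathbb E\lambda_k+\mathbb EJ_k. \tag{23}$$

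For a node term, $\lambda_k=1$, $J_k=0$ and $\Sigma_K=W_K$. So (21), (23) and Lemma 1 give

$$K^2\,\mathbb E\Phi(\bar x_K)\le\mathbb ES_t/b^2+Cw_K. \tag{24}$$

**Step 3: The lag in the dual update.** For an edge, use $a_k\hat\ell_k(z_k)=a_k\hat\ell_k(z_{k-2})+\xi_k$ and (5) to write

$$
\begin{aligned}
\Sigma_K={}&\sum_{k=3}^K\lambda_k(r_k+16n_k)+\sum_{k=K-1}^K(\lambda_k\xi_k+\lambda_{k-1}\rho_k)\\
&+\sum_{k=2}^{K-2}\big[(\lambda_k-\lambda_{k+2})\xi_k+(\lambda_{k-1}-\lambda_{k+2})\rho_k\big].
\end{aligned}\tag{25}
$$

By (13), the second sum is at least $-1200\lambda_Kw_K$.

For the third sum, let $D_k=\sum_{j=k}^{k+2}|\lambda_j-\lambda_{j-1}|$. We have $\|g_k\|\le1+\sigma_k$, and $\|z_k-z_{k-2}\|\le\min\{1,\delta_k\}$ for $k\ge3$. With (13) and the Cauchy–Schwarz inequality,

$$|\xi_k|+|\rho_k|\le502w_k\delta_k+2k\sigma_k\le503\sqrt{w_k(w_k\delta_k^2+Y_k)}.$$

So the $k$th summand has absolute value at most

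$$D_k(|\xi_k|+|\rho_k|)\le\lambda_k(w_k\delta_k^2+Y_k)+\frac{503^2}4\cdot\frac{w_kD_k^2}{\lambda_k}.$$

Now $w_kD_k^2/\lambda_k\le3.3(J_k+J_{k+1}+J_{k+2})$ and $J_2=0$. The third sum in (25) is therefore at least

$$-\sum_{k=2}^K\lambda_k(w_k\delta_k^2+Y_k)-10^6\sum_{k=3}^KJ_k.$$

Insert these bounds in (21). The terms $\lambda_kw_k\delta_k^2$ cancel. By Lemma 2, (22) and (23),

$$
\begin{aligned}
\frac{\mathbb ES_t}{b^2}\ge{}&\eta_K(\mathbb E\lambda_K-1)-3900w_K\mathbb E\lambda_K\\
&+(10^7-10^6-1)\sum_{k=3}^K\mathbb EJ_k+(16-9-5)\sum_{k=3}^Kn_k\mathbb E\lambda_k\\
\ge{}&\eta_K\big(\tfrac12\mathbb E\lambda_K-1\big).
\end{aligned}\tag{26}
$$

**Step 4: From the multiplier to the violation.** Summing (5) and using (13),

$$W_K=Q_K+\sum_{k=K-1}^K(\xi_k+\rho_k)+16\sum_{k=3}^Kn_k\le\eta_K\log\lambda_K+1024w_K.$$

The tangent to the logarithm at $1+2\Lambda$ shows that $\Lambda[\log\lambda]_+\le\lambda/2+\Lambda\log(1+2\Lambda)$ for all $\lambda>0$. With Lemma 1 and (26), we obtain

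$$\Lambda K^2\,\mathbb E[\Phi(\bar x_K)]_+\le\mathbb ES_t/b^2+C\big(1+\Lambda\log(2+\Lambda)\big)w_K. \tag{27}$$

**Step 5: Back to slot $t$.** By (3), convexity and $\Phi\le1$,

$$t^2\Phi(x^e_t)\le b^2K^2\Phi(\bar x_K)+(t^2-b^2K^2)\le b^2\big(K^2\Phi(\bar x_K)+3w_K\big).$$

In view of (24) and (27), it remains to show that $b^2w_K\le Ct^2\varepsilon_e(t)$. We have

$$b^2w_K\le t^2\big(\alpha_K+(Km)^{-1/2}\big)\le2t^2.$$

Since $K\ge t/(2b)$ and $b\le4ms$, we get $(Km)^{-1/2}\le\sqrt{8s/t}$. If $s\ge\tau$, then $\alpha_K\le\sqrt{10s/t}$. Otherwise $\alpha_K\le10\min\{\sqrt{\tau/t},\kappa\tau/t\}$. This proves the required bound. $\blacksquare$

## Appendix D: Proofs of Theorem 1 and Corollary 1

We work in normalized units. Multiplying by $G$ restores the original ones.

**Theorem 1.** Sum Lemma 3 over all terms and apply (7). For any deterministic weights $\Lambda_e\ge0$,

$$
\mathbb E\big[F(x_t)-F(x^*)\big]+\sum_{e\in\mathcal E}\Lambda_e\mathbb E[H^e(x_t)]_+
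\le C\bar\varepsilon(t)+C\sum_{e\in\mathcal E}\Lambda_e\log(2+\Lambda_e)\,\varepsilon_e(t). \tag{28}
$$

Taking all weights to be zero gives (8).

For (9), take $\Lambda_e=(N+M)\sqrt t$ on one edge and zero on the others. Use $F(x_t)-F(x^*)\ge-N$ and $\bar\varepsilon(t)\le N+M$, and divide by $\Lambda_e$. This gives

$$\mathbb E[H^e(x_t)]_+\le C/\sqrt t+C\varepsilon_e(t)\log(2+\Lambda_e).$$

Since $\varepsilon_e(t)\ge1/\sqrt t$, (9) follows.

For (10), give every edge the weight $\Lambda=1+2\|\lambda^*\|_\infty$. By Assumption 4, the left side of (28) is at least $\frac\Lambda2\sum_e\mathbb E[H^e(x_t)]_+$. Divide by $\Lambda/2$. $\blacksquare$

**Corollary 1.** The sum over $t\le T$ of $\min\{\sqrt{\tau/t},\kappa\tau/t\}$ is at most $2\sqrt{\tau T}$. It can also be split into three ranges:

- The range $t\le\kappa^2\tau$ contributes at most $2\kappa\tau$.
- The range $\kappa^2\tau<t\le\kappa^2\tau^2$ contributes at most $\kappa\tau(1+\log\tau)$.
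- In the remaining range $\kappa\tau/t\le t^{-1/2}$, so it contributes at most $2\sqrt T$.

Hence $\sum_{t\le T}\varepsilon_e(t)\le CB_e(T)$. Summing Theorem 1 proves the claims for the objective and for $\mathrm{Vio}_e$.

It remains to show that $\widetilde{\mathrm{Vio}}_e(T)\le\mathrm{Vio}_e(T)+CB_e(T)$. Let $\tilde x_t$ and $\tilde\theta_t$ be the delayed pairs in the definition of $\widetilde{\mathrm{Vio}}_e$. By (3), $\|\tilde x_t-x^e_t\|\le\min\{1,2\tau_e/t\}\le2\varepsilon_e(t)$. Thus

$$
\varphi^e(\tilde x_t,\tilde\theta_t)\le H^e(x_t)+2\varepsilon_e(t)+\zeta_t,\qquad
\zeta_t:=\varphi^e(\tilde x_t,\tilde\theta_t)-\Phi^e(\tilde x_t).
$$

Let $\mathcal G_t$ be generated by all smoothing vectors and by the samples $\theta^{i'}_l$ with $i'\in V$ and $l<[t]_{i'}$. A sample from slot $l$ enters the model in use for a term $e'$ only after slot $l+2\tau_{e'}$. So $x_1,\dots,x_t$ are $\mathcal G_t$-measurable, while $\tilde\theta_t$ is independent of $\mathcal G_t$. Therefore $\mathbb E[\zeta_t\mid\mathcal G_t]=0$ and $\mathbb E\zeta_t^2\le1$.

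If $t'\ge t+s_e$, both delayed indices have strictly increased. Then $\zeta_t$ is $\mathcal G_{t'}$-measurable, and $\mathbb E\zeta_t\zeta_{t'}=0$. It follows that

$$\mathbb E\Big|\sum_{t\le T}\zeta_t\Big|\le\min\{T,\sqrt{2s_eT}\}\le\sqrt2\,B_e(T).\qquad\blacksquare$$

## Appendix E: Proof of Theorem 2

In all the instances below, unspecified terms are zero. All the functions $\Phi^e$ are nonnegative and have a common zero. So $F(x^*)=0$, and Assumption 4 holds with $\lambda^*=0$. Sample values are at most $2$ in absolute value and subgradients have norm at most $\sqrt2$, so $G=5$ is valid.

**Parts 1 and 2.** Let $\mathcal I$ be a set of terms, no two of which share an agent. For each $e\in\mathcal I$, with host $i$, choose $\pi_e\in(0,1/2]$ and an independent uniform sign $\chi_e$. Let $\theta^i\in\{-1,1\}$ have mean $\chi_e\pi_e$, and set

$$\varphi^e=\theta^ix^i+\pi_e,\qquad\text{so that}\qquad\Phi^e=\pi_e(1+\chi_ex^i).$$

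Only evaluations of $e$ carry information about $\chi_e$. Averaging over the signs gives $\mathbb E\Phi^e(x^e_t)\ge\pi_e(1-\mathrm{TV}_t)$, where $\mathrm{TV}_t$ is the total variation distance between the laws of $x^i_t$ under $\chi_e=1$ and $\chi_e=-1$. We use two choices of $\pi_e$.

- Take $\pi_e=1/2$. No answer is available for $t\le\tau_e$, so $\mathrm{TV}_t=0$ in those slots. The cumulative error is at least $\frac12\min\{T,\tau_e\}$.
- Take $\pi_e=\frac14\min\{1,\sqrt{s_e/T}\}$. There are at most $T/s_e$ evaluations, and each contributes relative entropy at most $\pi_e\log\frac{1+\pi_e}{1-\pi_e}\le3\pi_e^2$. Pinsker's inequality gives $\mathrm{TV}_t\le\sqrt{3/32}<1/2$. Hence

$$\mathbb E\Phi^e(x^e_t)\ge\tfrac18\min\{1,\sqrt{s_e/T}\}\qquad(t\le T). \tag{29}$$

For each $e$, the better choice gives cumulative error at least $\underline B_e(T)/16$. Some fixed choice of signs has total error at least the average.

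Taking $\mathcal I=\{e\}$ proves Part 1. For Part 2, each term shares an agent with at most $2\Delta-2$ others. Greedy coloring therefore partitions $\mathcal A$ into at most $2\Delta-1$ admissible sets $\mathcal I$. Take the one with the largest sum of $\underline B_e(T)$.

**Part 3.** On a path, $\Delta\le3$. By (29) and the same coloring, some instance has

$$L_T\ge c\sum_{e\in\mathcal A}\min\{1,\sqrt{s_e/T}\}. \tag{30}$$

For a second instance, give each link the weight $\omega_e=\min\{1,\tau_e/T\}$. The total weight is at least $1$. Scan the path from one end, close a segment as soon as its weight reaches $1$, skip the next link, and repeat. This produces $n\ge1$ vertex-disjoint segments, each with total delay at least $T$. A segment and its skipped link weigh less than $3$, and the remainder weighs less than $1$. So $n\ge\frac14\sum_e\omega_e$.

On each segment, impose $|x^i-x^j|\le0$ on every link. Give its first agent the loss $1+\chi x$, with an independent uniform sign $\chi$. The segment contributes to $L_T$ at least

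$$
\mathbb E\big[1+\chi x_T^{\rm first}+|x_T^{\rm first}-x_T^{\rm last}|\big]\ge1+\mathbb E\big[\chi x_T^{\rm last}\big]=1.
$$

The equality holds because information about $\chi$ originates at the first agent and cannot reach the last one before slot $T$. Thus some choice of signs gives

$$L_T\ge\tfrac14\sum_{e\in\mathcal E}\min\{1,\tau_e/T\}. \tag{31}$$

By hypothesis, $\sum_{i\in V}\min\{1,\tau_i/T\}$ is at most twice the sum in (31). For $\mathcal X=[-1,1]$, $\kappa$ is an absolute constant. Hence the larger of the bounds (30) and (31) is at least $c\,\bar\varepsilon(T)$. $\blacksquare$
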